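# VARIABLE SELECTION AND MINIMAX ESTIMATION IN HIGH-DIMENSIONAL VARYING-COEFFICIENT MODELS WITH ARBITRARY VISIT SCHEDULES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Longitudinal studies have missed visits, dropout and very unequal numbers of measurements per subject, while the known rates for sparse varying coefficient models concern regular sampling schemes. We determine the minimax risk, up to a constant factor, for every schedule of observation times, every sample size and every number of covariates, under arbitrary within-subject dependence. The risk is the sum of two moduli of the schedule. One is the cost of estimating the important coefficient functions, and the other is the cost of finding them. The bound is attained under moment conditions by an estimator that needs no search over subsets. For random observation times, the result removes the excess logarithmic factors from earlier bounds and covers all patterns of imbalance. Under heavy dropout, the cost of selection multiplies the nonparametric rate instead of being added to it.

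*Key words and phrases:* Dropout, high-dimensional data, longitudinal data, minimax risk, modulus of continuity, sparsity.

## 1. Introduction

We study the longitudinal regression model

$$y_i(t_{ij})=x_i(t_{ij})'\beta(t_{ij})+\epsilon_i(t_{ij}),\qquad i=1,\dots,n,\quad j=1,\dots,n_i. \tag{1.1}$$

Here $\beta=(\beta_1,\dots,\beta_p)'$ is a vector of smooth functions on $[0,1]$, only $q$ of which are important, and $p$ may be far larger than $n$. Subjects are independent, but measurements on one subject may depend on each other in any way. We call the array $(t_{ij})$ the *schedule*.

Wei, Huang, and Li (2011, Theorems 1 and 2) proved under a sparse Riesz condition that the group Lasso keeps at most a constant multiple of $q$ variables. They also bounded the size of the missed coefficient functions and the estimation error. For twice differentiable functions and bounded $n_i$, the best squared error given by their Corollary 2 is of order $q(\log p/n)^{2/3}$. Selection with nonconvex penalties and screening was later studied by Xue and Qu (2012) and Cheng et al. (2014).

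Sharper rates are known for regular schedules. Klopp and Pensky (2015) treated independent observations whose times have a density bounded above and below. Their minimax bounds agree, in general, up to logarithmic factors. Barber, Reimherr, and Schill (2017) analyzed the group Lasso for sparsely and densely observed responses. For smoothness $\alpha$ and $m$ uniformly distributed visits per subject, Law and Ritov (2021) obtained, up to a slowly varying factor, the upper bound

$$\frac{q\log p}{n}+q\Big(\frac{\log p}{nm}\Big)^{2\alpha/(2\alpha+1)}, \tag{1.2}$$

and they also treated a common equispaced grid. These two schedules are the ones for which Cai and Yuan (2011) found the minimax rates for a single mean function. For a mean function with unequal $n_i$, Gupta and Sriperumbudur (2026) give a lower bound in terms of the arithmetic mean of the $n_i$, while their upper bound for equally weighted subjects involves the harmonic mean. Irregular designs for one function and independent errors were studied by Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024), among others.

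In this paper we find the minimax risk in (1.1) with no condition on the schedule. Let $\mathcal F(u)$ be the set of real functions in a Hölder ball that satisfy $\sum_i\max_jf(t_{ij})^2\le u$. We show that the minimax squared $L_2$ risk is of order

$$R=\int_0^1\sup_{f\in\mathcal F(q)}f(t)^2\,dt\;+\sup_{f\in\mathcal F(q\log(ep/q))}\int_0^1f(t)^2\,dt. \tag{1.3}$$

The first term is present even when the important variables are known. The main contribution is the second term, together with the proof that selection costs nothing more. As special cases, we replace (1.2) by the exact rate, extend that rate to arbitrary $n_i$, and find a rate of a different form under dropout.

Several of our tools are borrowed. The duality between linear estimators and a modulus of continuity follows Donoho (1994). The passage from real to vector-valued functions is related to the quadratic convexity of Donoho, Liu, and MacGibbon (1990). Rescaling preliminary estimates goes back to the garrote of Breiman (1995), and our truncation argument is of the type used by Catoni (2012). Iterative soft thresholding at an order statistic appears in Maleki (2009) and Wang et al. (2015).

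Section 2 defines the moduli and the estimator. Section 3 states the upper and lower bounds, and Section 4 evaluates them for particular schedules. Section 5 contains remarks, and all proofs are in the Appendix.

## 2. Moduli of the Schedule and Thresholded Estimation

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set. The norm and inner product of $L_2[0,1]$, for real or vector-valued functions, are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. The vector $f_A$ is $f$ with its components outside $A$ set to zero.

Fix $1\le q\le p$, $\alpha\ge1$ and $1\le\Lambda\le\sqrt q$. Put $L=\log(ep/q)$, $r=\lceil\alpha\rceil-1$ and $\tau=\Lambda^{1/\alpha}$. For $f$ with values in a Euclidean space, let

$$[f]_\alpha=\sup_{t\ne z}\frac{|f^{(r)}(t)-f^{(r)}(z)|}{|t-z|^{\alpha-r}},\qquad \|f\|_H=\max\Big\{\max_{0\le d\le r}\frac{\sup_t|f^{(d)}(t)|}{\tau^{d}},\ \frac{[f]_\alpha}{\Lambda}\Big\}.$$

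If $\|f\|_H\le1$, then $|f|\le1$ and $f$ is $\tau$-Lipschitz. The choice $\Lambda=\sqrt q$ accommodates $q$ functions, each with a Hölder constant of order one, whose joint signal $|\beta(t)|$ is bounded.

For a set $I$ of subjects and $u>0$, define

$$D_I(f)=\sum_{i\in I}\max_j|f(t_{ij})|^2,\qquad \mathcal F_I(u)=\{f\text{ real}:\|f\|_H\le1,\ D_I(f)\le u\},$$

$$\omega_I(t,u)=\sup_{f\in\mathcal F_I(u)}|f(t)|,\qquad V_I(u)=\int_0^1\omega_I(t,u)^2dt,\qquad W_I(u)=\sup_{f\in\mathcal F_I(u)}\|f\|_2^2 .$$

We omit $I$ when it contains all subjects, so that $R=V(q)+W(qL)$. Constant functions and scaling give

$$\min(1,u/n)\le W_I(u)\le V_I(u)\le1,\qquad W_I(au)\le aW_I(u)\quad(a\ge1). \tag{2.1}$$

A *smoother* on $I$ is a family $w=(w_{ij}:i\in I,\ j\le n_i)$ of functions in $L_2[0,1]$. It maps an array $v$ to $wv=\sum_{i,j}w_{ij}v_{ij}$. It acts on a function $f$ through $v_{ij}=f(t_{ij})$, and on vectors componentwise.

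**Proposition 1.** *For every $I$ and $u>0$, there are smoothers $w$ and $\tilde w$ on $I$, and probability vectors $(\pi_{i1},\dots,\pi_{in_i})$, such that the following hold for all $t$, all real arrays $v$, and all $f$ with values in any Euclidean space. The constant $C_0$ depends only on $\alpha$.*

(**i**). $|wf(t)-f(t)|\le2\omega_I(t,u)\|f\|_H$ *and* $\sum_i\big(\sum_j|w_{ij}(t)|\big)^2\le4\omega_I(t,u)^2/u$.

(**ii**). $\|\tilde wf-f\|_2^2\le C_0W_I(u)\|f\|_H^2$ *and* $\|\tilde wv\|_2^2\le C_0u^{-1}W_I(u)\sum_{i,j}\pi_{ij}v_{ij}^2$.

The first smoother has small total variance, and we use it to estimate the shape of each coefficient function. The second has small variance in each single direction, and we use it to measure the size of the function along that shape. Only these sizes are compared across the $p$ variables, which is why $L$ enters through $W$ alone. The two tasks use different subjects, and the next result shows that every schedule can be divided for this purpose.

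**Proposition 2.** *Let $u\ge q$, and let $\rho_1,\rho_2,\dots$ be finitely many positive numbers with sum at most one. There are disjoint sets of subjects $I_1,I_2,\dots$ such that*

$$V_{I_l}(q)\le C\rho_l^{-2}V(q),\qquad W_{I_l}(u)\le C\rho_l^{-2}W(u)$$

*for all $l$, where $C$ depends only on $\alpha$.*

Let $0<c_*\le c^*$ be the eigenvalue bounds in (C1) below, and set

$$\bar c=\frac{c^*}{c_*},\qquad \delta=\frac{\bar c-1}{\bar c+1},\qquad \mu=\frac2{c_*+c^*},\qquad s=\lfloor2\bar c\rfloor q .$$

Let $l_0$ be the least positive integer with $\delta^{l_0}\le1/n$. Apply Proposition 2 with each of the numbers $1/\{2l(l+1)\}$, $l\le l_0$, used twice. This gives disjoint batches $I_l,\tilde I_l$ with

$$V_{I_l}(q)+W_{\tilde I_l}(qL)\le Cl^4R. \tag{2.2}$$

Start from $b=0$ and carry out the following round for $l=l_0,l_0-1,\dots,1$.

1. Compute $z_{ij}=\mu\,x_i(t_{ij})\{y_i(t_{ij})-x_i(t_{ij})'b(t_{ij})\}$ for $i\in I_l\cup\tilde I_l$.
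2. Take $w$ from Proposition 1 for $I_l$ and $u=q$. Put $G=b+wz$ and $e_k=G_k/\|G_k\|_2$, with $e_k\equiv1$ if $G_k=0$.
3. Take $\tilde w$ from Proposition 1 for $\tilde I_l$ and $u=qL$. Let $\psi$ truncate its argument at $\pm\zeta$, where $\zeta^2=W_{\tilde I_l}(qL)/(qL^2)$. Put
$$a_k=\langle e_k,b_k\rangle+\sum_{i\in\tilde I_l}\psi\Big(\sum_j\langle e_k,\tilde w_{ij}\rangle z_{ijk}\Big).$$
4. Let $B$ index the $\min(s,p)$ largest $|a_k|$. Let $\lambda$ be the next largest value, or zero if $s\ge p$. Put $\check b_k=\operatorname{sgn}(a_k)(|a_k|-\lambda)_+e_k$.
5. Replace $b$ by the $L_2$ projection of $\check b$ on the compact convex set $\{f:\|f\|_H\le1,\ f=f_B\}$.

The estimator $\hat\beta$ keeps the $q$ components of the final $b$ with the largest $L_2$ norms. The batches and smoothers do not depend on the responses or the covariates. Given them, each of the $O(\log n)$ rounds treats the covariates one at a time, sorts $p$ numbers, and solves one convex problem in at most $s$ functions.

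## 3. Theoretical Results

The schedule is deterministic and arbitrary. We use the following conditions.

(C1) The matrix $\Sigma(t)=E\{x_i(t)x_i(t)'\}$ does not depend on $i$. For some $q^*\ge(4\bar c+1)q$, the eigenvalues of $\Sigma_{AA}(t)$ lie in $[c_*,c^*]$ for all $t$ and all $|A|\le q^*$.

(C2) There is a set $S$ with $|S|=q$, $\|\beta_S\|_H\le1$ and $\sum_{k\notin S}\|\beta_k\|_H\le1$. We put $\eta=\sum_{k\notin S}\|\beta_k\|_2$.

(C3) The pairs $(x_i(\cdot),\epsilon_i(\cdot))$ are independent over $i$. For all $i,k,t$, we have $E\{x_{ik}(t)\epsilon_i(t)\}=0$ and $E\{x_{ik}(t)^2\epsilon_i(t)^2\}\le M$.

(C4) Every unit vector $v$ with at most $q^*$ nonzero entries satisfies $\|v'\Sigma(\cdot)v\|_H\le M$ and $E\{v'x_i(t)\}^4\le M$ for all $i,t$.

Condition (C1) is a population form of the sparse Riesz condition of Zhang and Huang (2008). It does not involve the schedule. Condition (C2) permits many small coefficient functions, and $\eta=0$ is exact sparsity. Condition (C3) leaves the within-subject dependence unrestricted. The smoothness in (C4) is automatic for time-invariant or stationary covariates.

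These conditions and those of Wei, Huang, and Li (2011) are not nested. We do not need bounded covariates, sub-Gaussian errors, or eigenvalue bounds on the realized design. In exchange, we treat the covariates as random, bound the signal, and ask that $\Sigma(\cdot)$ be smooth.

### 3.1. Selection and estimation bounds

Let $\hat A=\{k:\hat\beta_k\ne0\}$. As in Wei, Huang, and Li (2011), the missed signal is measured by $\xi_2^2=\sum_{k\in S\setminus\hat A}\|\beta_k\|_2^2$.

**Theorem 1.** *Assume* (C1)–(C4). *There is a constant $C$, depending only on $\alpha,c_*,c^*$ and $M$, such that for all $n,p,q$ and every schedule,*

(**i**). $|\hat A|\le q$;

(**ii**). $E\xi_2^2\le E\|\hat\beta-\beta\|_2^2\le C\{V(q)+W(qL)+\eta^2\}$;

(**iii**). *if $\eta=0$ and $\min_{k\in S}\|\beta_k\|_2\ge2\theta_0>0$, then the expected size of the symmetric difference between $S$ and $\{k:\|\hat\beta_k\|_2>\theta_0\}$ is at most $CR/\theta_0^2$.*

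By part (iii), selection is consistent if $\theta_0^2/R\to\infty$, and the number of errors is $o_p(q)$ if $q\theta_0^2/R\to\infty$.

### 3.2. Optimality

Let $\mathcal B$ be the set of $\beta$ with $\|\beta\|_H\le1$ and at most $q$ nonzero components.

**Theorem 2.** *Let the covariates be time-invariant and i.i.d., with any law satisfying* (C1). *For every schedule there is a centered Gaussian process $\epsilon$ with variance at most one such that, when the errors are i.i.d. copies of $\epsilon$ independent of the covariates,*

$$\inf_{\tilde\beta}\sup_{\beta\in\mathcal B}E\|\tilde\beta-\beta\|_2^2\ge c\{V(q)+W(qL)\}.$$

*Here $c>0$ depends only on $\alpha$ and $c^*$. If $p/q$ exceeds an absolute constant, there is also such a process for which every rule selecting at most $q$ variables has $\sup_{\mathcal B}E\xi_2^2\ge cW(qL)$.*

*Both statements hold for a random schedule independent of the covariates and errors, with $D$ replaced by $ED$ in the definitions of $V$ and $W$.*

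Fix $c_*\le1\le c^*$ and $M\ge3$, and define the *minimax risk* over all models satisfying (C1)–(C4) with $\eta=0$. These include the models of Theorem 2 with independent random signs as covariates. Theorems 1 and 2 therefore show that **the minimax risk is of order $R$ for every schedule**. In particular, uniformly consistent estimation is possible if and only if $R\to0$. Assuming bounded covariates and Gaussian errors would not improve the rate.

## 4. Rates for Particular Schedules

In this section $\Lambda=\sqrt q$.

**Corollary 1** (Unbalanced random visits). *Let the $n_i\ge1$ be arbitrary. Let the $t_{ij}$ be i.i.d. with a density bounded away from zero and infinity, independently of the covariate and error processes. Let $h_*\in(0,1]$ solve*

$$h_*^{2\alpha}\sum_{i=1}^n\min(1,n_ih_*)=1.$$

*Then the minimax risk is of order $\min\{1,\ q(h_*^{2\alpha}+L/n)\}$.*

If all $n_i=m$, the rate, when it is below one, is

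$$\frac{q\log(ep/q)}n+q(nm)^{-2\alpha/(2\alpha+1)}.$$

This removes the factor $(\log p)^{2\alpha/(2\alpha+1)}$ from (1.2), a factor that is a power of $n$ in ultra-high dimensions. For $\alpha=2$ and bounded $n_i$, it replaces $q(\log p/n)^{2/3}$ by $q(n^{-4/5}+L/n)$.

For unequal $n_i$, neither their harmonic mean nor their arithmetic mean determines the rate. Let $\alpha=2$, and suppose that $n^{9/10}$ subjects have $n$ visits while the others have one. Then $h_*^4\asymp n^{-9/10}$. Substituting the two means for $m$ would give $n^{-4/5}$ and $n^{-1}$, respectively.

**Corollary 2** (Dropout). *Fix $\gamma>1$. Let subject $i$ be seen at those points $0,1/n,2/n,\dots$ that do not exceed $1-\{(i-1)/n\}^{1/\gamma}$, so that about $n(1-t)^\gamma$ subjects remain at time $t$. If $q(L/n)^{2\alpha/(2\alpha+\gamma)}\le1$, then the minimax risk is of order*

$$q\Big\{\frac{\log(ep/q)}n\Big\}^{(2\alpha+1)/(2\alpha+\gamma)}.$$

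In sparse nonparametric regression, the rate is usually the rate for known support plus $qL/n$; see Raskutti, Wainwright, and Yu (2012). Corollary 2 shows that this form can fail for longitudinal data.

The two moduli cannot be merged into one. Take $n_i=1$, $t_{i1}=i/n$, $q$ fixed and $1\ll L\ll n^{1/(2\alpha+1)}$. Lemma A.2 gives $W(qL)\asymp L/n$, $R\asymp n^{-2\alpha/(2\alpha+1)}$ and $V(qL)\asymp(L/n)^{2\alpha/(2\alpha+1)}$. Hence $W(qL)\ll R\ll V(qL)$.

## 5. Concluding Remarks

Formula (1.3) reduces the minimax problem for (1.1) to two deterministic extremal problems for a single real function. It can be used to compare visit schedules before any data are collected.

The optimality is with respect to the least favorable within-subject dependence, and a particular error law may allow a faster rate. The estimator uses $\alpha$, $\Lambda$, $c_*$, $c^*$ and an upper bound $q$ on the sparsity. We have not proved adaptation to these quantities, and we do not claim that the signal strength in Theorem 1(iii) is the smallest that allows exact selection.

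## Appendix: Proofs

The positive constants $c,C$ may change from line to line. They never depend on $n,p,q,\Lambda$ or the schedule, except through $\gamma$ and the density bounds in the corollaries. Fix an infinitely differentiable $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$.

**Lemma A.1.** *Let $\mathcal G$ be a nonempty family of real functions with $\|g\|_H\le1$, and let $\bar g=\sup_{g\in\mathcal G}|g|$. There are finitely many functions $\phi_l$ with disjoint supports such that*

(a) *for each $l$, $|\phi_l|\le|g_l|$ for some $g_l\in\mathcal G$;*

(b) *$\|\sum_l\theta_l\phi_l\|_H\le1$ for all vectors $\theta_l$ with $|\theta_l|\le1$;*

(c) *$\sum_l\|\phi_l\|_2^2\ge c\|\bar g\|_2^2$, where $c$ depends only on $\alpha$.*

**Proof of Lemma A.1.** We may assume $\|\bar g\|_2>0$. Stretch time by the factor $\tau$. The domain becomes $[0,\tau]$, the norm $\|\cdot\|_H$ becomes the one with $\Lambda=1$, and all integrals are multiplied by the same factor. Put

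$$h(g,t)=\max_{0\le d\le r}|g^{(d)}(t)|^{1/(\alpha-d)}\le1,\qquad \bar h(t)=\sup_{g\in\mathcal G}h(g,t).$$

Then $\bar g\le\bar h^\alpha$.

Suppose $h=h(g,t)>0$. The function $\tilde g(z)=h^{-\alpha}g(t+hz)$ satisfies $[\tilde g]_\alpha\le1$ and $\max_{d\le r}|\tilde g^{(d)}(0)|=1$. Its domain contains $[0,1/2]$ or $[-1/2,0]$. On either interval, the functions with these two properties form a compact subset of $C^r$ that does not contain zero. Their $L_2$ norms are therefore bounded below. By Taylor's formula, the derivatives of $\tilde g$ up to order $r$ are bounded by $C$ for $|z|\le1$. Hence $\phi=g\,\chi((\cdot-t)/h)$ satisfies

$$\|\phi\|_H\le C,\qquad \|\phi\|_2^2\ge ch^{2\alpha+1}. \tag{A.1}$$

We now make a Vitali-type selection. Choose $\varepsilon>0$ so that $\{\bar h>\varepsilon\}$ carries at least half of $\int\bar g^2$. At step $l$, consider the points of this set that are not yet covered. Pick one of them, $t_l$, and $g_l\in\mathcal G$ such that $h_l=h(g_l,t_l)$ is at least half the supremum of $\bar h$ over these points. Then cover $[t_l-3h_l,t_l+3h_l]$. The process stops because $h_l\ge\varepsilon/2$.

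For $l<l'$ we have $h_{l'}\le2h_l$, so $|t_l-t_{l'}|>3h_l\ge h_l+h_{l'}$. Thus the functions $\phi_l=g_l\,\chi((\cdot-t_l)/h_l)$ have disjoint supports. A point of $\{\bar h>\varepsilon\}$ first covered at step $l$ has $\bar h\le2h_l$. By (A.1),

$$\frac12\int\bar g^2\le\sum_l6h_l(2h_l)^{2\alpha}\le C\sum_l\|\phi_l\|_2^2 .$$

Any two points meet at most two of the supports, so $\|\sum_l\theta_l\phi_l\|_H\le2\max_l\|\phi_l\|_H\le C$. Multiplying all $\phi_l$ by a small constant gives (a)–(c). ∎

**Proof of Proposition 1.** (i) Fix $t$. Give pairs $(f,v)$, consisting of a real Hölder function and a real array, the norm

$$\max\Big\{\|f\|_H,\ \Big(u^{-1}\sum_i\max_jv_{ij}^2\Big)^{1/2}\Big\}.$$

On the subspace where $v_{ij}=f(t_{ij})$, the functional $(f,v)\mapsto f(t)$ has norm $\omega_I(t,u)$. A Hahn–Banach extension gives

$$f(t)=\ell_t(f)+\sum_{i,j}w_{ij}(t)f(t_{ij}),$$

with $|\ell_t(f)|\le\omega_I(t,u)\|f\|_H$ and $u\sum_i(\sum_j|w_{ij}(t)|)^2\le\omega_I(t,u)^2$.

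To obtain measurable weights, use at each $t$ the weights of the nearest point of a finite grid. The functions with $\|f\|_H\le1$ and $\omega_I(\cdot,u)$ are $\tau$-Lipschitz, and $\omega_I^2\ge\min(1,u/n)$. A fine enough grid therefore only replaces $\omega_I$ by $2\omega_I$. For vector-valued $f$, apply the result to $\theta'f$ for all unit vectors $\theta$.

(ii) Write $W=W_I(u)$. Let $g$ be vector-valued with $\|g\|_H\le1$, and apply Lemma A.1 to $\{\theta'g:|\theta|=1\}$. The real function $\phi=\sum_l\phi_l$ satisfies $|\phi|\le|g|$, $\|\phi\|_H\le1$ and $\|\phi\|_2^2\ge c\|g\|_2^2$. Also $\phi/\{1+D_I(g)/u\}^{1/2}\in\mathcal F_I(u)$. With $C_0=1/c$ and $\kappa=C_0W/u$, it follows that

$$\|g\|_2^2-\kappa D_I(g)\le C_0W. \tag{A.2}$$

Let $\mathcal X$ be the set of pairs $(w,\pi)$ such that $\|wv\|_2^2\le\kappa\sum\pi_{ij}v_{ij}^2$ for all $v$, where each $(\pi_{ij})_j$ is a probability vector. We first find an element of $\mathcal X$ that works for one given vector-valued $f$ with $\|f\|_H\le1$. Put

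$$\Gamma=\int_0^1 f(t)f(t)'dt,\qquad \Gamma_\pi=\sum_{i,j}\pi_{ij}f(t_{ij})f(t_{ij})'.$$

Let $(\cdot)_+$ denote the positive part of a symmetric matrix. By the bilinear minimax theorem and (A.2),

$$\min_\pi\operatorname{tr}(\Gamma-\kappa\Gamma_\pi)_+=\max_{0\preceq Z\preceq \mathrm{Id}}\min_\pi\operatorname{tr}\{Z(\Gamma-\kappa\Gamma_\pi)\}=\max_{0\preceq Z\preceq \mathrm{Id}}\big\{\|Z^{1/2}f\|_2^2-\kappa D_I(Z^{1/2}f)\big\}\le C_0W.$$

So there are $\pi$ and $Q\succeq0$ with $\Gamma\preceq\kappa\Gamma_\pi+Q$ and $\operatorname{tr}Q\le C_0W$. Let $\theta_v$ be the minimizer of least norm of

$$F_v(\theta)=\kappa\sum_{i,j}\pi_{ij}\{v_{ij}-\theta'f(t_{ij})\}^2+\theta'Q\theta .$$

It is linear in $v$, so $wv=\theta_v'f$ defines a smoother. For every $\theta$,

$$F_v(\theta)\ge(\theta-\theta_v)'(\kappa\Gamma_\pi+Q)(\theta-\theta_v)\ge\|\theta'f-wv\|_2^2.$$

Taking $\theta=0$ shows that $(w,\pi)\in\mathcal X$. Taking $v_{ij}=f_k(t_{ij})$, with $\theta$ the $k$th coordinate vector, gives $\|wf_k-f_k\|_2^2\le Q_{kk}$. Summing over $k$, we get $\Psi(w,f):=\|wf-f\|_2^2\le C_0W$.

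To remove the dependence on $f$, we use the minimax theorem of Fan (1953). It gives $\min_x\sup_y\Psi=\sup_y\min_x\Psi$ under the following assumptions: $x$ ranges over a compact convex set; $\Psi$ is convex and lower semicontinuous in $x$; and for all $y_1,y_2$ and $a\in[0,1]$, some $y$ satisfies $\Psi(\cdot,y)\ge a\Psi(\cdot,y_1)+(1-a)\Psi(\cdot,y_2)$.

Here $\mathcal X$ is a bounded closed convex subset of a Hilbert space, hence weakly compact. The function $\Psi$ is convex and continuous in $w$, hence weakly lower semicontinuous. Let $f$ range over the unit balls of $\|\cdot\|_H$ in all finite dimensions. The last assumption then holds with equality, because stacking $\sqrt a\,f$ and $\sqrt{1-a}\,g$ gives another such function. Thus one pair $(\tilde w,\pi)\in\mathcal X$ has $\Psi(\tilde w,f)\le C_0W$ for all these $f$. ∎

We record a consequence of (ii). If $\pi_{ij}=0$, then $\tilde w_{ij}=0$, and we omit such terms. For $\|e\|_2=1$,

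$$\sum_i\Big(\sum_j|\langle e,\tilde w_{ij}\rangle|\Big)^2\le\sum_{i,j}\frac{\langle e,\tilde w_{ij}\rangle^2}{\pi_{ij}}\le\frac{C_0W_I(u)}u. \tag{A.3}$$

The first inequality is Cauchy–Schwarz. For the second, use $\langle e,\tilde wv\rangle\le\|\tilde wv\|_2$ with $v_{ij}=\langle e,\tilde w_{ij}\rangle/\pi_{ij}$.

**Proof of Proposition 2.** Assign the subjects independently, each to $I_l$ with probability $\rho_l$. Fix $l$ and write $I=I_l$, $\rho=\rho_l$. The variables $\sigma_i=1-1\{i\in I\}/\rho$ are independent and centered, with variance at most $1/\rho$. For a smoother $w$ on all subjects, let $w^I$ be its restriction to $I$. Then

$$f=(f-wf)+\rho^{-1}w^If+\Xi f,\qquad \Xi f=\sum_i\sigma_i\sum_jw_{ij}f(t_{ij}). \tag{A.4}$$

Partition $[0,1]$ into $K$ intervals $J$ of equal length, with left endpoints $t_J$. For real Lipschitz $f$ and $t\in J$, we have $f(t)=f(t_J)+\int_Jf^{(1)}(z)1\{t>z\}dz$. By Cauchy–Schwarz,

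$$|\Xi f(t)|^2\le Z(t)^2\Big\{\sum_Jf(t_J)^2+K^{-1}\|f^{(1)}\|_2^2\Big\}, \tag{A.5}$$

where

$$Z^2=\sum_J\Big\{(\Xi1_J)^2+K\int_J(\Xi1_{J\cap(z,1]})^2dz\Big\}$$

does not depend on $f$. Since the intervals are disjoint, $EZ(t)^2\le2\rho^{-1}\sum_i(\sum_j|w_{ij}(t)|)^2$. Put $T(w)=\int_0^1\sum_i(\sum_j|w_{ij}(t)|)^2dt$. By Markov's inequality, with probability at least $1-\rho/4$,

$$\|Z\|_2^2\le8\rho^{-2}T(w). \tag{A.6}$$

We use (A.6) for two nonrandom choices of $(w,K)$ for each $l$. All these events hold together with probability at least $1/2$. Fix an assignment for which they hold.

*The bound for $V_I$.* Take $K=1$, and take $w$ from Proposition 1(i) at level $q$, so that $T(w)\le4V(q)/q$. For $f\in\mathcal F_I(q)$, (A.4) and (A.5) give

$$|f(t)|\le2(1+\rho^{-1})\,\omega(t,q)+(1+\tau^2)^{1/2}Z(t).$$

Take the supremum over $f$, square and integrate. Since $\tau^2\le q$, (A.6) yields $V_I(q)\le C\rho^{-2}V(q)$.

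*The bound for $W_I$.* Write $W=W(u)$, and let $c_1$ be a small constant. If $W\ge(c_1\rho)^2$, the claim follows from $W_I(u)\le1$. Otherwise put $K=\lfloor c_1\rho(u/W)^{1/2}\rfloor\ge1$. Let $\Pi$ be the $L_2$ projection on the piecewise polynomials of degree at most $r$ on the $K$ intervals. Take $w_{ij}=\Pi\tilde w_{ij}$, with $\tilde w$ from Proposition 1(ii). Summing (A.3) over an orthonormal basis of the range of $\Pi$ gives

$$T(w)\le\sum_{i,j}\|w_{ij}\|_2^2/\pi_{ij}\le(r+1)KC_0W/u.$$

Let $f\in\mathcal F_I(u)$ and $\varepsilon=\Lambda K^{-\alpha}$. The piecewise Taylor polynomial $P$ of $f$ at the points $t_J$ satisfies $|f-P|\le\varepsilon$ and $|f^{(1)}-P^{(1)}|\le K\varepsilon$ almost everywhere. By the equivalence of norms on polynomials of degree at most $r$, the expression in braces in (A.5) is at most $CK(\|f\|_2^2+\varepsilon^2)$. Moreover, $\|f-wf\|_2\le\varepsilon+(C_0W)^{1/2}$ and $\|w^If\|_2^2\le C_0W$. Hence (A.4)–(A.6) give

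$$\|f\|_2^2\le C(\varepsilon^2+\rho^{-2}W)+C\frac{K^2W}{\rho^2u}(\|f\|_2^2+\varepsilon^2).$$

The last coefficient is at most $Cc_1^2$, which is at most $1/2$ for small $c_1$. Finally, $\Lambda^2\le u\le u^\alpha$ and $W<(c_1\rho)^2$ imply

$$\varepsilon^2\le\Lambda^2u^{-\alpha}\{4W/(c_1\rho)^2\}^\alpha\le4^\alpha W/(c_1\rho)^2.$$

Thus $\|f\|_2^2\le C\rho^{-2}W$. ∎

**Proof of Theorem 1.** Part (i) holds by construction. For part (ii), consider round $l$ and condition on the batches used earlier. Then $b$ is fixed, has at most $s$ nonzero components, and satisfies $\|b\|_H\le1$. Put

$$g=\mu\Sigma(\beta-b),\qquad f=b+g.$$

Note that $2s+q\le q^*$. We have

$$Ez_{ij}=g(t_{ij}),\qquad Ez_{ijk}^2\le C,\qquad \|g_A\|_H\le C\quad\text{for }|A|\le s+q. \tag{A.7}$$

The identity follows from (C3). For the two bounds, split $\beta-b$ into $\beta_S$, $-b$ and the individual components outside $S$. The $H$-norms of these pieces sum to at most 3. The moment bound then follows from (C3), (C4) and the Minkowski and Cauchy–Schwarz inequalities. Each piece, together with $A$, involves at most $q^*$ indices. By (C4) and symmetry, the corresponding principal submatrix of $\Sigma$ has $H$-norm at most $M$ when measured in operator norm. Leibniz's rule in the stretched time scale gives the last bound.

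*Step 1: the shapes.* Subjects are independent, and Minkowski's inequality applies within each subject. Hence the variance of $G_k(t)$ is at most $C\sum_i(\sum_j|w_{ij}(t)|)^2$. By Proposition 1(i) and (A.7),

$$E\|(G-f)_S\|_2^2\le\|wg_S-g_S\|_2^2+CqT(w)\le CV_{I_l}(q). \tag{A.8}$$

*Step 2: the sizes.* Condition also on the batch $I_l$, so that the $e_k$ are fixed. Write $\tilde W=W_{\tilde I_l}(qL)$ and $X_{ik}=\sum_j\langle e_k,\tilde w_{ij}\rangle z_{ijk}$. Then

$$\Delta_k:=a_k-\langle e_k,f_k\rangle=\langle e_k,\tilde wg_k-g_k\rangle+N_k,\qquad N_k=\sum_{i\in\tilde I_l}\{\psi(X_{ik})-EX_{ik}\}.$$

By Proposition 1(ii) and (A.7), the squares of the first terms sum to at most $C\tilde W$ over any set of at most $s+q$ indices. By (A.3) and (A.7),

$$\sum_iEX_{ik}^2\le C\tilde W/(qL)=CL\zeta^2.$$

We have $|\psi(x)-x|\le x^2/\zeta$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore

$$Ee^{\pm\psi(X_{ik})/\zeta}\le\exp\big(\pm EX_{ik}/\zeta+2EX_{ik}^2/\zeta^2\big).$$

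Independence over $i$ gives $Ee^{|N_k|/\zeta}\le2e^{C_1L}$ for a constant $C_1$. Since $x_+^2\le e^x$,

$$E\{|N_k|-(C_1+1)L\zeta\}_+^2\le2\zeta^2e^{-L}.$$

As $pe^{-L}\le q$, it follows that

$$E\max_{|A|\le s+q}|N_A|^2\le2(s+q)(C_1+1)^2L^2\zeta^2+4q\zeta^2\le C\tilde W.$$

Consequently,

$$E\max_{|A|\le s+q}|\Delta_A|^2\le CW_{\tilde I_l}(qL). \tag{A.9}$$

*Step 3: contraction.* Let $A=B\cup S$ and $v_k=a_ke_k$. Then $v_k=P_kf_k+\Delta_ke_k$, where $P_k$ is the projection on the span of $e_k$. For $k\notin S$ we use $\|P_kf_k\|_2\le\|f_k\|_2$. For $k\in S$, the span contains $G_k$, so $\|P_kf_k-f_k\|_2\le\|G_k-f_k\|_2$. Thus

$$\|(v-\beta_S)_A\|_2\le\|(f-\beta_S)_A\|_2+\|(G-f)_S\|_2+|\Delta_A|. \tag{A.10}$$

The error in the shapes is therefore paid only on the fixed set $S$.

Next, $f-\beta_S=(\mathrm{Id}-\mu\Sigma)(b-\beta_S)+\mu\Sigma\beta_{S^c}$. The union of $A$ and the support of $b$ has at most $q^*$ elements. By (C1) and $\mu c^*\le2$,

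$$\|(f-\beta_S)_A\|_2\le\delta\|b-\beta_S\|_2+2\eta. \tag{A.11}$$

Soft thresholding gives $\|v_k-\check b_k\|_2\le\lambda$ for all $k$, with equality on $B$. It also gives $\langle\check b_k,v_k-\check b_k\rangle\ge0$. The function $h=\check b-\beta_S$ vanishes outside $A$, so expanding the square yields

$$\|(v-\beta_S)_A\|_2^2\ge\|h\|_2^2-2\lambda\sqrt q\,\|h\|_2+s\lambda^2\ge(1-q/s)\|h\|_2^2. \tag{A.12}$$

This includes the case $s\ge p$, where $\lambda=0$. The choice of $s$ ensures $1-q/s\ge\max(1/2,\delta)$.

Let $b^+$ be the new iterate. Since $\beta_{S\cap B}$ lies in the set on which we project, $\|b^+-\beta_S\|_2\le\|h\|_2$. Combining this with (A.10)–(A.12),

$$\|b^+-\beta_S\|_2\le\sqrt\delta\,\|b-\beta_S\|_2+\sqrt2\,\big\{2\eta+\|(G-f)_S\|_2+|\Delta_A|\big\}.$$

*Step 4: iteration.* By (A.8), (A.9), (2.2) and Minkowski's inequality, the final iterate satisfies

$$(E\|b-\beta_S\|_2^2)^{1/2}\le\delta^{l_0/2}+C\sum_{l=1}^{l_0}\delta^{(l-1)/2}(l^2\sqrt R+\eta)\le C(\sqrt R+\eta).$$

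Here $0^0=1$, and we used $\delta^{l_0}\le1/n\le R$ from (2.1). The estimator $\hat\beta$ is a best approximation of $b$ with at most $q$ nonzero components. Hence $\|\hat\beta-\beta\|_2\le2\|b-\beta_S\|_2+\eta$. Since $\xi_2^2\le\|\hat\beta-\beta\|_2^2$, part (ii) follows.

In part (iii), each misclassified index contributes at least $\theta_0^2$ to $\|\hat\beta-\beta\|_2^2$, so (iii) follows from (ii). ∎

**Proof of Theorem 2.** Let $\phi_l$ be finitely many functions with disjoint supports and $|\phi_l|\le1$. For integers $d\ge0$, put $T_{ld}=\{t:2^{-d-1}<|\phi_l(t)|\le2^{-d}\}$. With independent standard normal $Z_{ld}$, define

$$\epsilon(t)=\sum_{l,d}2^d\phi_l(t)1\{t\in T_{ld}\}Z_{ld}.$$

Its variance is at most one. If $\beta=\sum_l\theta_l\phi_l$, then

$$y_i(t)=2^d\phi_l(t)(2^{-d}x_i'\theta_l+Z_{ild})\quad\text{for }t\in T_{ld},$$

and $y_i$ vanishes outside these sets. So subject $i$ supplies exactly one normal observation for each $T_{ld}$ in which it has a visit. For fixed $i$ and $l$, the sum of $4^{-d}$ over those sets is at most $(16/3)\max_j\phi_l(t_{ij})^2$. If the $\theta_l$ and $\tilde\theta_l$ have at most $q$ nonzero entries each, the Kullback–Leibler divergence therefore satisfies

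$$\mathrm{KL}(\theta,\tilde\theta)\le3c^*\sum_l|\theta_l-\tilde\theta_l|^2D(\phi_l). \tag{A.13}$$

For a random schedule, averaging gives (A.13) with $ED$, and the rest of the proof is unchanged. Let $c_2\le1$ be a small constant.

*The term $V(q)$.* We use Assouad's method (Tsybakov (2009, Chapter 2)). Take the $\phi_l$ from Lemma A.1 with $\mathcal G=\mathcal F(q)$, so that $D(\phi_l)\le q$. Let the first $q$ entries of each $\theta_l$ be $\pm c_2/\sqrt q$, with independent uniform signs, and let the other entries be zero. Then $\beta\in\mathcal B$.

Changing one sign gives $\mathrm{KL}\le12c^*c_2^2\le1/2$. By Pinsker's inequality, every rule gets each sign wrong with probability at least $1/4$. Apply this to the sign of $\langle\tilde\beta_k,\phi_l\rangle$. By Bessel's inequality, the average risk of $\tilde\beta$ is at least

$$\frac{c_2^2}4\sum_l\|\phi_l\|_2^2\ge cV(q).$$

*The term $W(qL)$.* Let $L_0$ be a large absolute constant. If $L\le L_0$, then $W(qL)\le L_0V(q)$ by (2.1), and the first assertion is proved. Suppose $L>L_0$. Use a single $\phi\in\mathcal F(qL)$ with $\|\phi\|_2^2\ge W(qL)/2$.

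Form $q$ disjoint blocks of $Q=\lfloor p/q\rfloor$ indices, and consider the $Q^q$ sets with one index in each block. Each of them shares $q/2$ or more indices with at most $2^qQ^{q/2}$ such sets. Greedy selection gives a family $\mathcal S$ whose members pairwise share fewer than $q/2$ indices, with

$$\log|\mathcal S|\ge(q/2)\log(Q/4)\ge qL/4.$$

For $S\in\mathcal S$, let $\beta_k=c_2q^{-1/2}\phi$ if $k\in S$, and $\beta_k=0$ otherwise. By (A.13), all pairwise divergences are at most $6c^*c_2^2qL$. By Fano's inequality, every rule misidentifies $S$ with average probability at least

$$1-\frac{6c^*c_2^2qL+\log2}{\log|\mathcal S|}\ge\frac12.$$

The pairwise squared distances are at least $c_2^2\|\phi\|_2^2$, so the maximal risk is at least $c_2^2\|\phi\|_2^2/8$. Choosing the error process that corresponds to the larger of $V(q)$ and $W(qL)$ proves the first assertion.

A set of at most $q$ indices can contain more than $3q/4$ elements of only one member of $\mathcal S$. Every selection rule therefore misses at least $q/4$ variables with average probability at least $1/2$. This gives $\sup_{\mathcal B}E\xi_2^2\ge c_2^2\|\phi\|_2^2/8$. ∎

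**Lemma A.2.** *Let $\Lambda=\sqrt q$.*

(a) *Cut an interval $J\subset[0,1]$ of length $h$ into $2r+1$ equal parts, and suppose that each part is visited by at least $\nu_J\ge1$ subjects. Every real $f$ with $\|f\|_H\le1$ satisfies*
$$\sup_Jf^2\le C\{qh^{2\alpha}+D(f1_J)/\nu_J\}.$$

(b) *The bump $a\chi((\cdot-t_0)/h)$ has $H$-norm at most one if $a^2\le c\min(1,qh^{2\alpha})$.*

**Proof of Lemma A.2.** Each part contains a visit at which $f^2\le D(f1_J)/\nu_J$. The odd-numbered parts supply $r+1$ such points, at mutual distances at least $h/(2r+1)$. On $J$, the function $f$ is within $\Lambda h^\alpha$ of a polynomial of degree at most $r$. Lagrange's formula for this polynomial at the $r+1$ points gives (a). Differentiation bounds the norm in (b) by $C|a|\max\{1,(\tau h)^{-\alpha}\}$, which gives (b). ∎

**Proof of Corollary 1.** Put $\nu=\sum_i\min(1,n_ih_*)=h_*^{-2\alpha}$. For the upper bound, apply Theorem 1 conditionally on the schedule. The batches and smoothers are specified by Borel conditions, so the Jankov–von Neumann theorem provides a universally measurable choice. It remains to bound $ER$.

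Let $X$ be the number of subjects who visit a given interval of length $h_*/(2r+1)$. It is a sum of independent indicators with $EX\ge c\nu$. Hence

$$E(1+X)^{-1}=\int_0^1Ez^Xdz\le\int_0^1e^{-(1-z)EX}dz\le C/\nu.$$

Apply Lemma A.2(a) to an interval of length $h_*$ containing $t$, and use $\omega\le1$ if one of its parts is not visited. This gives $E\omega(t,q)^2\le Cqh_*^{2\alpha}$, so $EV(q)\le Cqh_*^{2\alpha}$.

To bound $W$, keep only the visits $t_{i1}$, which can only increase $W$. Partition $[0,1]$ into $K=\lceil\sqrt n\rceil$ equal intervals. By Chernoff's bound, with probability at least $1-C/n$, every part of every interval contains at least $cn/K$ of these visits. On this event, averaging Lemma A.2(a) over the intervals gives $W(qL)\le C(qK^{-2\alpha}+qL/n)$. Since $K^{-2\alpha}\le1/n$ and $W\le1$, we get $EW(qL)\le CqL/n$. Together with $R\le2$, this proves the upper bound.

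For the lower bound, use Theorem 2 with $ED$. A bump at any $t_0$, with $h=h_*$ and $a^2=c\min(1,qh_*^{2\alpha})$, has $ED\le Ca^2\nu\le q$. Thus $V(q)\ge c\min(1,qh_*^{2\alpha})$. Constant functions give $W(qL)\ge\min(1,qL/n)$. ∎

**Proof of Corollary 2.** Put $h=(L/n)^{1/(2\alpha+\gamma)}$. Then $n^{-1/3}\le h\le1$ and $nh^\gamma=Lh^{-2\alpha}\ge1$. The claimed rate is $qh^{2\alpha+1}$. For bounded $n$, both this rate and $R$ are of order one, so we may take $n$ large. The number of subjects seen at a grid point $t$ lies between $n(1-t)^\gamma$ and $n(1-t)^\gamma+1$.

For $t\ge1-h$, apply Lemma A.2(a) with $J=[1-h,1]$ and $\nu_J\ge cnh^\gamma$. This gives $\omega(t,qL)^2\le Cqh^{2\alpha}$. For $t<1-h$, apply it with $J=[t,t+(4r+2)/n]$ and $\nu_J\ge cn(1-t)^\gamma$. This gives $\omega(t,qL)^2\le CqL/\{n(1-t)^\gamma\}$. Integrating,

$$R\le2V(qL)\le C\big(qh^{2\alpha+1}+qLh^{1-\gamma}/n\big)\le Cqh^{2\alpha+1}.$$

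Conversely, take the bump at $t_0=1$ with this $h$ and $a^2=cqh^{2\alpha}$. At most $2nh^\gamma$ subjects visit its support, so it lies in $\mathcal F(qL)$ for small $c$. Hence $R\ge W(qL)\ge cqh^{2\alpha+1}$. ∎

## References

Barber, R. F., Reimherr, M. and Schill, T. (2017). The function-on-scalar LASSO with applications to longitudinal GWAS. *Electron. J. Statist.* **11**, 1351-1389.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* **37**, 373-384.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330-2355.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148-1185.

Cheng, M.-Y., Honda, T., Li, J. and Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *Ann. Statist.* **42**, 1819-1849.

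Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416-1437.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci.* **39**, 42-47.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14**, 1-27.

Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* **43**, 1273-1299.

Law, M. and Ritov, Y. (2021). High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426.

Maleki, A. (2009). Coherence analysis of iterative thresholding algorithms. arXiv:0904.1193.

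Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13**, 389-427.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **30**, 1845-1877.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wang, Y., Zeng, J., Peng, Z., Chang, X. and Xu, Z. (2015). Linear convergence of adaptively iterative thresholding algorithms for compressed sensing. *IEEE Trans. Signal Process.* **63**, 2957-2971.

Wei, F., Huang, J. and Li, H. (2011). Variable selection and estimation in high-dimensional varying-coefficient models. *Statist. Sinica* **21**, 1515-1540.

Xue, L. and Qu, A. (2012). Variable selection in high-dimensional varying-coefficient models with global optimality. *J. Mach. Learn. Res.* **13**, 1973-1998.

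Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**, 1567-1594.
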